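# A short proof of the convergence of the Gibbs sampler on a connected support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts and Smith (1994) proved that the systematic-scan Gibbs sampler converges in total variation, and obeys the strong law of large numbers, when the target density on $\mathbb R^n$ is lower semicontinuous at 0, has locally bounded marginals and is positive on a connected set. We give a short, self-contained proof based on one telescoping sum of squares. It requires only that the set where the density is positive be open and connected, and that the marginals normalizing the full conditionals be finite there. It applies to any number of blocks and to every starting point in that set, and quotes no convergence theorem for Markov chains and no ergodic theorem.

*Markov chain Monte Carlo \* Gibbs sampler \* total variation \* strong law of large numbers \* connectedness*

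## 1. Introduction

The Gibbs sampler (Geman and Geman, 1984; Gelfand and Smith, 1990) explores a density $\pi$ on $\mathbb R^n$ by redrawing blocks of coordinates from their conditional distributions. Its use rests on two conclusions: the law of the chain approaches $\pi$, and averages along a single run approach expectations under $\pi$.

The main theorem of Roberts and Smith (1994, Theorem 2) derives both conclusions from conditions on $\pi$ alone. Their proof follows a semicontinuity property through the iterated kernels to establish irreducibility and aperiodicity. It then invokes the general convergence theorem for Markov chains (Nummelin, 1984; Tierney, 1994). Connectedness conditions were studied further by Hobert et al. (1997).

Two lines of later work offer other routes. The first simplifies the general theory: see Athreya et al. (1996), Asmussen and Glynn (2011), who obtain Harris recurrence from the ergodic theorem, Kulik and Scheutzow (2015), who use coupling, and Forré (2026), who uses a Doeblin-type argument for bounded densities. The second regards the updates as orthogonal projections (Diaconis et al., 2010). The closest work to ours in this line is Berti et al. (2008). They treat two blocks through the theory of iterated conditional expectations, and their Example 3.11 covers open connected supports by chaining rectangles.

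Each of these routes pairs an irreducibility argument with a separate limit theorem. Our purpose is to show that one elementary argument does the work of both. A telescoping identity shows that the density of the chain relative to $\pi$ becomes flat on every box in the support, and connectedness then makes it flat on the whole support.

Several ingredients are borrowed. Proving convergence through the decrease of a divergence goes back to Rényi (1961), and Yu (2008) does this for the two-block sampler. Telescoping squared norms is the device behind Kakutani's lemma on products of projections (see Netyanun and Solmon, 2006). It also expresses the orthogonality of the increments of a reverse martingale, a tool used for Markov chains by Blackwell and Freedman (1964). Reduction to bounded densities is standard, and appears in Forré (2026). Our proof of the strong law adapts the proof of Birkhoff's theorem in Katok and Hasselblatt (1995), which is related to Garsia (1965). The step we have not found elsewhere is to apply connectedness directly to the *sequence* of densities, before any limit is known to exist.

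Section 2 describes the algorithm and the idea of the proof. Section 3 proves convergence for transition densities that are positive on boxes. Section 4 deduces the Roberts–Smith theorem, and Section 5 compares the argument with earlier ones.

## 2. Informal description of the algorithm and the proof

Split $x\in\mathbb R^n$ into blocks $x=(x_1,\dots,x_k)$, and write $x_{-i}$ for all the blocks but the $i$th. One step of the sampler redraws $x_1,\dots,x_k$ in that order, each from its conditional density under $\pi$ given the current values of the others. A step from $x$ to $y$ therefore passes through the points

$$
w^i=(y_1,\dots,y_i,x_{i+1},\dots,x_k),\qquad i=0,\dots,k .
$$

If $x$ and $y$ lie in a box on which $\pi>0$, then so do all the $w^i$, and the step has positive density.

Let $u_t\pi$ be the density of the chain at time $t$. Each step averages $u_t$, and the variance removed by the averaging is the drop in $\int u_t^2\pi$. For bounded $u_0$ these drops have a finite sum. Hence $u_t$ must become nearly constant on each box. The constants may depend on $t$, but they must nearly agree on overlapping boxes, and so throughout a connected support. Since $\int u_t\pi=1$, they must tend to 1.

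## 3. Mathematical framework

Let $\pi:\mathbb R^n\to[0,\infty)$ be a probability density for which $D=\{x:\pi(x)>0\}$ is open. All functions are Borel, and "a.e." refers to Lebesgue measure. Write $\pi(f)=\int_D f(x)\pi(x)\,dx$ and $\|f\|=\pi(|f|)$. A *box* is a nonempty product of $n$ open intervals that is contained in $D$. Countably many boxes cover $D$.

Let $X^0,X^1,\dots$ be a Markov chain on $D$ with transition density $K(x,y)$ and $t$-step density $K^{(t)}(x,y)$. We assume:

**(A)** $\int_D\pi(x)K(x,y)\,dx=\pi(y)$ for a.e. $y\in D$.

**(B)** $K>0$ on $B\times B$ for every box $B$.

For $\pi$-integrable $u$, put

$$
Tu(y)=\frac1{\pi(y)}\int_D u(x)\pi(x)K(x,y)\,dx .
$$

Thus, if $X^t$ has density $u\pi$, then $X^{t+1}$ has density $(Tu)\pi$. Let $(X,Y)$ have joint density $\pi(x)K(x,y)$. By (A), both $X$ and $Y$ have density $\pi$, and

$$
Tu(Y)=\mathrm E[\,u(X)\mid Y\,].
$$

In particular $\pi(Tu)=\pi(u)$ and $\|Tu\|\le\|u\|$, and $|u|\le C$ implies $|Tu|\le C$ a.e.

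**Lemma 1.** *If (A) and (B) hold and $D$ is connected, then $\|T^tu-\pi(u)\|\to0$ for every $\pi$-integrable $u$.*

**Proof.** Bounded functions are dense in $L^1(\pi)$ and $T$ is a linear contraction, so we may assume $|u|\le C$. Choose versions $u_t$ of $T^tu$ with $|u_t|\le C$ everywhere. Since $u_{t+1}(Y)=\mathrm E[u_t(X)\mid Y]$,

$$
\mathrm E\big[(u_t(X)-u_{t+1}(Y))^2\big]=\pi(u_t^2)-\pi(u_{t+1}^2). \tag{1}
$$

Summing over $t$ shows that $\sum_t(u_t(X)-u_{t+1}(Y))^2$ has expectation at most $C^2$. Its terms therefore tend to zero almost surely; that is,

$$
u_t(x)-u_{t+1}(y)\to0\quad\text{for a.e. }(x,y)\text{ with }K(x,y)>0. \tag{2}
$$

Say that a bounded real sequence $c=(c_t)$ *fits* an open set $U\subseteq D$ if $u_t(x)-c_t\to0$ for a.e. $x\in U$. Every box $B$ is fitted by some sequence: by (B), (2) and Fubini's theorem, $c_t=u_{t+1}(y)$ will do for a.e. $y\in B$. If two boxes meet, their intersection has positive measure, so sequences fitting them differ by a sequence tending to zero. A sequence that fits one of the two therefore fits the other.

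Fix $c$ fitting one box. The union of the boxes that $c$ fits and the union of the remaining boxes are then disjoint open sets covering $D$. As $D$ is connected, $c$ fits every box, and hence fits $D$. By bounded convergence, $\|u_t-c_t\|\to0$. Since $\pi(u_t)=\pi(u)$, this forces $c_t\to\pi(u)$, and the result follows. □

Write $P_x$ for the law of the chain started at $x$, and $P_\pi$, $\mathrm E_\pi$ for the law and expectation when $X^0$ has density $\pi$.

**Theorem 1.** *If (A) and (B) hold and $D$ is connected, then for every $x\in D$:*

(i) $\displaystyle\int_D|K^{(t)}(x,y)-\pi(y)|\,dy\to0$ *as $t\to\infty$;*

(ii) *for every real-valued $\pi$-integrable $f$,*

$$
t^{-1}\{f(X^1)+\dots+f(X^t)\}\to\pi(f)\qquad P_x\text{-a.s.}
$$

**Proof.** (i) With $u=K(x,\cdot)/\pi$, the integral equals $\|T^{t-1}u-1\|$, and $\pi(u)=1$. Apply Lemma 1.

(ii) Let $\theta$ be the shift on paths, which preserves $P_\pi$ by (A). For an event $A$ with $\theta^{-1}A=A$, the Markov property gives $P_x(A)=\int_D K^{(t)}(x,y)P_y(A)\,dy$ for all $t\ge1$. Letting $t\to\infty$ and using (i),

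$$
P_x(A)=P_\pi(A)\qquad\text{for every }x\in D. \tag{3}
$$

Let $g$ be real-valued and $\pi$-integrable, with $\pi(g)<0$. Put

$$
S_t=g(X^0)+\dots+g(X^{t-1}),\qquad M_t=\max(S_1,\dots,S_t),\qquad A=\{\sup\nolimits_tS_t=\infty\}.
$$

Since $S_{t+1}=g(X^0)+S_t\circ\theta$, we have $\theta^{-1}A=A$ and

$$
M_{t+1}-M_t\circ\theta=g(X^0)+\max(0,-M_t\circ\theta).
$$

The last term is at most $|g(X^1)|$, and it tends to zero on $A$. Shift invariance, dominated convergence and (3) now give

$$
0\le \mathrm E_\pi[1_A(M_{t+1}-M_t)]=\mathrm E_\pi[1_A(M_{t+1}-M_t\circ\theta)]\longrightarrow \mathrm E_\pi[1_A\,g(X^0)]=P_\pi(A)\,\pi(g).
$$

As $\pi(g)<0$, it follows that $P_\pi(A)=0$. By (3), $P_x(A)=0$ for every $x\in D$, so $\limsup_t S_t/t\le0$ $P_x$-a.s. Taking $g=\pm(f-\pi(f))-1/j$ for $j=1,2,\dots$ proves (ii), the term $f(X^0)$ being immaterial to the limit. □

## 4. Convergence of the Gibbs sampler

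For $i=1,\dots,k$, let $m_i(x_{-i})=\int\pi(x)\,dx_i$. From a point $x\in D$, the $i$th update redraws $x_i$ from the density $\pi(\,\cdot\,,x_{-i})/m_i(x_{-i})$. With $w^i$ as in Section 2, the Gibbs kernel on $D\times D$ is

$$
K_{\mathrm G}(x,y)=\prod_{i=1}^k\frac{\pi(w^i)}{m_i(w^i_{-i})}
$$

when all the $w^i$ lie in $D$, and $K_{\mathrm G}(x,y)=0$ otherwise.

**Theorem 2.** *Suppose that $D=\{\pi>0\}$ is open and connected, and that $m_i(x_{-i})<\infty$ for all $x\in D$ and $i=1,\dots,k$. Then conclusions (i) and (ii) of Theorem 1 hold for $K_{\mathrm G}$, for every $x\in D$.*

**Proof.** Because $D$ is open, $m_i(x_{-i})>0$ for $x\in D$. Each update is therefore well defined on $D$, and it lands in $D$ almost surely. Thus $K_{\mathrm G}$, the product of the successive conditional densities, is a transition density on $D$.

If the current point has density $\pi$, its blocks other than the $i$th have joint density $m_i$. After the $i$th update the point has density $m_i\cdot\pi/m_i=\pi$. This gives (A).

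If $x$ and $y$ lie in a box, then so does every $w^i$, and $K_{\mathrm G}(x,y)>0$. This gives (B), and Theorem 1 applies. □

Theorem 2 contains Theorem 2 of Roberts and Smith (1994), which has the same conclusions. They assume that $D$ is connected, that the $m_i$ are locally bounded, and that $\pi$ is lower semicontinuous at 0, meaning that $\pi$ is bounded away from zero near each point of $D$. The second assumption makes the $m_i$ finite on $D$, and the third makes $D$ open.

The same argument recovers their Corollary 1 on disconnected supports. Call two connected components of $D$ *linked* if they contain points that differ in only one block.

**Corollary 1.** *Suppose that $D$ is open and that $m_i(x_{-i})<\infty$ for all $x\in D$ and all $i$. Then (i) and (ii) hold for $K_{\mathrm G}$, for every $x\in D$, if and only if any two components of $D$ are joined by a finite chain of linked components.*

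**Proof.** Connectedness was used above only in Lemma 1, to find a sequence fitting $D$. That argument still gives a sequence fitting each component.

Let $c$ and $c'$ fit two linked components. Choose boxes $B$ and $B'$ in the respective components that have the same sides outside the linking block. For $(x,y)\in B\times B'$, every $w^i$ lies in $B\cup B'$. So $K_{\mathrm G}>0$ on $B\times B'$, as well as on $B'\times B'$. By (2), $c_t-c'_{t+1}\to0$ and $c'_t-c'_{t+1}\to0$, whence $c$ fits both components. There are only countably many components, so under the stated condition one sequence fits $D$.

Conversely, let $U$ be the union of the components joined to that of $x$ by chains of links. Almost surely no update leaves $U$. If $U\ne D$, then $D\setminus U$ is a nonempty open set of positive $\pi$-measure that the chain never visits, so (i) and (ii) both fail. □

## 5. Discussion

The whole proof uses only Fubini's theorem, the monotone and dominated convergence theorems, elementary conditional expectation and the Markov property. Irreducibility and aperiodicity, which Roberts and Smith establish first, are here immediate consequences of (i). A reader content to quote Birkhoff's theorem can stop the proof of (ii) at (3). That equation says that $X^0$ is independent of the invariant $\sigma$-field under $P_\pi$, so the Birkhoff limit is $\pi(f)$, and it also transfers the convergence to every starting point.

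A proof through a general convergence criterion must first show that the iterated kernels eventually overlap or reach the whole support. It must then turn this into convergence by splitting, coupling or contraction. No single iterate need be positive on all of $D$: for two scalar blocks on the strip $|x_1-x_2|<1$, each step moves a bounded distance. Lemma 1 avoids both stages, since it uses positivity of the one-step kernel only, and needs no lower bound on it.

A proof by alternating projections needs a limit theorem for products of projections, due to von Neumann for two factors and to Halperin (1962) in general. The limit must then be identified by a further argument. Lemma 1 needs no such theorem, because the constants $c_t$ are allowed to vary until the last line, where conservation of mass determines their limit. Nor does it use the fact that the updates are projections, which is why Theorem 1 holds for any kernel satisfying (A) and (B) on a connected $D$.

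Like the original theorem, the result gives no rate of convergence. As stated, it also requires a transition density, so it does not cover random-scan samplers or Metropolis–Hastings chains with rejections. Roberts and Smith treat the latter by a separate argument.
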